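# ADAPTIVE ESTIMATORS OF A LOCATION PARAMETER IN A UNIFORMLY CONVEX SPACE

Claude

*Autonomous unpublished manuscript*

Let a sample of size $n$ be drawn from $\theta+X$, where $X$ takes values in a separable uniformly convex Banach space and has an unknown symmetric distribution $F$. No moment or smoothness condition is imposed. We show that the inverse of the Fisher information $\mathscr I$ is always the covariance of a Gaussian law on the space. We also show that one nonrandomized translation and scale invariant estimator satisfies $\mathscr L(n^{1/2}(\hat\theta_n-\theta))\to N(0,\mathscr I^{-1})$, in the norm topology, for all symmetric $F$. The main step is a dimension-free error bound of order $n^{-1/2}$, a rate which the sample mean can miss even when $X$ is bounded.

*Key words and phrases.* Location parameter, adaptive estimators, uniform convexity, functional data.

## 1. Introduction and summary of results

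Let $B$ be a separable real Banach space, and let $X$ be a $B$-valued random variable whose distribution $F$ is symmetric about the origin. We observe a sample $Y_i=\theta+X_i$, $1\le i\le n$. An estimator is a Borel map $T:B^n\to B$. It is *translation invariant* if $T(y_1+h,\dots,y_n+h)=T(y)+h$, and *scale invariant* if $T(ay)=aT(y)$ for $a>0$.

On the real line, Stone [28] found an estimator with both properties that attains the information bound at every symmetric $F$, whether the information is finite or not. His inclusion of infinite information suggests a question. A random function typically has infinite information in most directions; Brownian motion does so in every direction outside its Cameron–Martin space. Stone's statement nevertheless continues to make sense for such observations. Is it still true?

Following Huber's variational formula [16], define the Fisher information in the direction $h\in B$ by

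$$\mathscr I(h)=\sup\{(E\psi'(X)h)^2:\ E\psi^2(X)\le1\},\tag{1.1}$$

where $\psi$ ranges over the finite sums $\sum a_l\sin\xi_l(x)$ with $\xi_l\in B^*$. On the line this is $h^2$ times the usual information. Let $N(0,\mathscr I^{-1})$ denote the centered Gaussian law on $B$, if there is one, under which each $\lambda\in B^*$ has variance $\sup\{\lambda(h)^2:\mathscr I(h)\le1\}$.

**THEOREM 1.1.** *Let $B$ be separable and uniformly convex. Then $N(0,\mathscr I^{-1})$ exists for every symmetric $F$. There is a nonrandomized translation and scale invariant estimator $\hat\theta_n$, not depending on $F$, such that for every symmetric $F$*

$$\mathscr L(n^{1/2}(\hat\theta_n-\theta))\to N(0,\mathscr I^{-1})\quad\text{as measures on }B.\tag{1.2}$$

The theorem covers Hilbert space, the spaces $L_p$ and the Schatten classes for $1<p<\infty$, and all their closed subspaces and quotients. By Theorem 5.1, no translation invariant estimator is asymptotically more concentrated than (1.2), even if it is allowed to depend on $F$.

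Stone starts from a preliminary estimator with error $O_p(n^{-1/2})$. On the line this is the easy step, but here it is the main difficulty. The sample mean obeys the central limit theorem for all square integrable $X$ only in spaces of type 2 [15]. For instance, let $X$ take the values $\pm e_j$ with total probability $p_j$ in $\ell_p$, $1<p<2$. If $\sum p_j^{p/2}=\infty$, then $n^{1/2}\|\bar X_n\|\to\infty$ in probability, although $\|X\|=1$. We show that symmetry restores the usual rate.

**THEOREM 1.2.** *Let $B$ be separable and uniformly convex. There is a constant $C$ with the following property. For $0<\alpha\le\frac12$ and $n\ge C\log(1/\alpha)$ there is a nonrandomized translation invariant estimator $\bar\theta_n$ such that*

$$P\big(\|\bar\theta_n-\theta\|>C\,(n^{-1}\log(1/\alpha))^{1/2}\big)\le\alpha$$

*for every symmetric $F$ with $P(\|X\|\le1)\ge\frac23$.*

Some condition on $B$ is needed. In $c_0$ let $X$ have independent coordinates $\pm\sigma_j$, where $\sigma_j\downarrow0$, and draw $\theta$ from the same distribution. With probability $2^{-n}$ all the observations vanish in coordinate $j$, and they then say nothing about the sign of $\theta_j$. So the first $4^n$ signs can be identified with probability at most $(1-2^{-n-1})^{4^n}\to0$. Every translation invariant estimator therefore has error at least $\sigma_{4^n}$ with probability tending to one, and this may decrease arbitrarily slowly. The same argument applies in $C[0,1]$, which contains $c_0$. We do not claim that uniform convexity is necessary. Our estimators rely on a minimax theorem and are not intended for computation.

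The possibility of adaptation was pointed out by Stein [27]. Besides [28], see Beran [3] and, for finite-dimensional parameters in general, Bickel [4]. Port and Stone [26] treated known distributions on $R^d$ without smoothness conditions. Finite-sample results for unknown symmetric distributions on the line are due to Gupta, Lee and Price [12], Compton and Valiant [6], and Wang and Gao [30]. The high-dimensional results of [13] concern a known distribution and Euclidean norms. In Banach spaces, Luschgy [19] studied minimaxity of invariant estimators, Chakraborty and Chaudhuri [5] studied spatial quantiles, and Minsker [20] used the geometric median to raise the confidence level of given estimators. We know of no published result that gives either (1.2) or the rate in Theorem 1.2 for general uniformly convex spaces.

Theorem 1.2 combines two constructions. The first, in Section 3, turns a block of $b$ observations into an estimate whose errors, summed over $b$ blocks, stay bounded. The average of these estimates uses $b^2$ observations and has error of order $1/b$, which is the desired rate. But the construction needs a much larger auxiliary sample from which to learn $F$, so $b$ must be a small power of $n$.

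There remain about $n/b^2$ such averages to be combined, and averaging them again would lose the rate. In Section 4 we instead use symmetry to manufacture observations $z\theta+V$, in which the number $z$ is at our disposal and the law of $V$ does not depend on it. Random contrasts between these observations reveal the part of the noise that averaging would fail to remove.

Section 5 deals with the Fisher information. In Section 6 we estimate a growing number of linear functionals of $\theta$ efficiently and fit an element of $B$ to them. Efficient estimation by many moment conditions is an idea found in Feuerverger and McDunnough [10] and Newey [23].

Applying Stone's estimator to each functional separately is not efficient. Let $X=RG$, where $G$ is centered Gaussian with infinite-dimensional support and $\nu/R^2$ is an independent $\chi^2_\nu$ variable. Then $R$ is a function of $X$, and the score in a Cameron–Martin direction is the Gaussian score divided by $R$. Shifts in other directions are singular. Since $ER^{-2}=1$, the limit in (1.2) is $\mathscr L(G)$. The asymptotic efficiencies for estimating $\lambda(\theta)$, when $\lambda(G)$ is nondegenerate, are as follows.

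| Estimator | Efficiency | $\nu=1$ | $\nu=3$ | $\nu=5$ |
|---|---|---|---|---|
| $\lambda(\hat\theta_n)$ | $1$ | 1.00 | 1.00 | 1.00 |
| Stone's, from the $\lambda(Y_i)$ | $(\nu+1)/(\nu+3)$ | .50 | .67 | .75 |
| mean | $(\nu-2)^+/\nu$ | .00 | .33 | .60 |

## 2. Properties of the norm

Both theorems are unaffected by passage to an equivalent norm. By Enflo [8] and Asplund [1] we can therefore assume that $B$ is uniformly smooth as well as uniformly convex. Then $B$ is reflexive. The duality map $J:B\to B^*$, defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, is odd and is uniformly continuous on bounded sets. The letters $C$ and $c$ denote positive constants which depend only on $B$ and may change from line to line. We write $\|S\|_2=(E\|S\|^2)^{1/2}$.

**PROPOSITION 2.1.** *There is a constant $C_0$ such that, if $t\ge0$, $L=\|S\|_2>0$ and $\|\tilde S\|_2\le L+t$, then*

$$\|S-\tilde S\|_2\le L/16+C_0\big(L^{-1}E\langle JS,S-\tilde S\rangle+2t\big).$$

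**PROOF.** Let $t=0$, so that the expectation is nonnegative. The space $L_2(B)$ is uniformly convex (Day [7]). Hence there is a $\beta\in(0,1)$ such that $\|S-\tilde S\|_2>L/16$ implies $\|S+\tilde S\|_2\le2(1-\beta)L$. In that case
$$L^{-1}E\langle JS,S-\tilde S\rangle\ge2\beta L\ge\beta\|S-\tilde S\|_2.$$
Take $C_0=1/\beta$. For $t>0$, first shrink $\tilde S$ to have norm at most $L$. This moves it by at most $t$. ∎

We use two theorems of Pisier. By [24] there is an integer $q\ge2$ such that every $B$-valued martingale satisfies

$$\sum_rE\|M_{r+1}-M_r\|^q\le C\sup_rE\|M_r\|^q,\tag{2.1}$$

and such that independent centered $B^*$-valued variables of norm at most one satisfy

$$\Big\|N^{-1}\sum_{r=1}^N\Phi_r\Big\|_2\le CN^{-1/q}.\tag{2.2}$$

The second theorem [25] concerns spaces that do not contain the spaces $\ell_1^n$ uniformly, of which $L_2(B^*)$ is one. If $P_j$ are commuting contractive projections on such a space, then the norm of $\sum_j(I-P_j)\prod_{l\ne j}P_l$ is bounded by a constant depending only on the space. Moreover such spaces are $K$-convex. Thus for $\Phi\in L_2(B^*)$, independent random elements $U_j$, and independent standard normal $g_j$,

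$$\Big\|\sum_j(E(\Phi\mid U_j)-E\Phi)\Big\|_2\le C\|\Phi\|_2,\qquad\Big\|\sum_jg_jE(g_j\Phi)\Big\|_2\le C\|\Phi\|_2.\tag{2.3}$$

These statements and Proposition 2.1 hold with common constants in all quotients of $B$. Indeed, taking a quotient does not worsen the moduli of convexity and smoothness, and the dual of a quotient is a subspace of $B^*$.

For $v$ in $B^k$ or $(B^*)^k$ and $a\in R^k$, put $a\cdot v=\sum a_jv_j$ and $\gamma(v)=\|g\cdot v\|_2$. If $a$ consists of independent random signs, the Gaussian comparison and Kahane's inequality give

$$E\|a\cdot v\|^2\le\tfrac\pi2\gamma^2(v),\qquad(E\|a\cdot v\|^4)^{1/2}\le CE\|a\cdot v\|^2.\tag{2.4}$$

These facts are in [18].

Finally we need the median of Nemirovsky and Yudin [22]. For each $y_j$ among $y_1,\dots,y_r$, find the smallest closed ball centered at $y_j$ that contains more than half of the points. Let $\operatorname{med}(y_1,\dots,y_r)$ be the first $y_j$ for which the radius is least. This map is odd and translation invariant. If more than half of the points are within $t$ of $\theta$, the median is within $3t$ of $\theta$. So if the points are independent and each is within $t$ of $\theta$ with probability at least $\frac23$, Hoeffding's inequality gives

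$$P(\|\operatorname{med}-\theta\|>3t)\le e^{-r/18}.\tag{2.5}$$

## 3. Block estimators

Put $\kappa=4q+2$ and let $b\ge4$ be a power of 2. A constant $\delta\in(0,\frac13]$ will be fixed in the next proof. Call a pair $(\mu,F)$ of symmetric distributions *admissible* if $\mu$ is carried by the closed ball of radius $b$ and $F(\|x\|>1)\le\delta$.

A *block* consists of independent variables $U\sim\mu$ and $X_1,\dots,X_b\sim F$. Its residual vector is $R=(X_i-U)_{i\le b}$. One should think of $U$ as the error of an earlier estimate, so that $R$ is observable.

**PROPOSITION 3.1.** *There is a Borel map $\psi_b(R,\mathscr A)$, odd in $R$ and of norm at most $b$, with the following property. Let $(\mu,F)$ be admissible. Let $(U_t,R_t)$, $1\le t\le b$, come from independent blocks, and let $\mathscr A$ consist of $b^\kappa$ further independent blocks. Then*

$$E\Big\|\sum_{t=1}^b(U_t-\psi_b(R_t,\mathscr A))\Big\|^2-\frac1{16}E\Big\|\sum_{t=1}^bU_t\Big\|^2\le C.\tag{3.1}$$

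**PROOF.** *Reduction to a Bayes problem.* Choose $0<\varepsilon\le1/(4b)$ so that $\|Jx-Jy\|\le b^{-2}$ whenever $\|x\|\le b^2$ and $\|x-y\|\le b\varepsilon$. Let $Q:B\to B$ be a Borel map with countable range such that $\|Qx-x\|\le\varepsilon$. Apply $Q$ to vectors coordinatewise, and call $(QU,QR)$ the *record* of a block.

Consider the maps of norm at most $b$ that depend only on $QR$ and on the records of $\mathscr A$. They form a countable product of weakly compact balls. On this product the left side of (3.1) is convex and lower semicontinuous. By Fan's minimax theorem [9], it suffices to find such a map for each finitely supported prior on $(\mu,F)$, with (3.1) averaged over the prior. The map supplied by the minimax theorem can then be replaced by its odd part in $R$, by convexity and symmetry.

Fix a prior, and include it in all expectations. Put $S=\sum U_t$ and $L=\|S\|_2$. If $L<1$ the zero map will do, so suppose that $L\ge1$.

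*Choice of the map.* Let $\mathscr R_s$ denote the first $s$ records of $\mathscr A$. Put $N=b^{4q}$ and $M_s=E(U_1\mid QR_1,\mathscr R_s)$. This is a martingale bounded by $b$. By (2.1) there is an $s$ with $bN\le s\le2bN-b$ such that $\|M_{s+b}-M_s\|_2\le Cb^{-3}$. (This way of choosing the amount of side information is a form of the pinning argument; compare [21].) Fix this $s$ and put
$$\hat U_t=E(U_t\mid QR_t,\mathscr R_s).$$
The same map gives $\hat U_t$ for every $t$, and it is the map we use.

Let $\mathscr G$ be any $\sigma$-field generated by $QR_t$, $\mathscr R_s$ and some part of the records of the other $b-1$ blocks. Blocks are exchangeable and conditional expectation is a contraction. Hence

$$\|E(U_t\mid\mathscr G)-\hat U_t\|_2\le Cb^{-3}.\tag{3.2}$$

In particular $\hat S=\sum\hat U_t$ is within $Cb^{-2}$ of a conditional expectation of $S$, so that $\|\hat S\|_2\le L+C$. We will prove that

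$$E\langle JS,S-\hat S\rangle\le CL+C\delta^{1/4}L^2+4b^5e^{-\delta b/3},\tag{3.3}$$

with $C$ independent of $\delta$. Once $\delta$ is fixed small enough, Proposition 2.1 then yields $\|S-\hat S\|_2\le L/8+C$, which implies the averaged form of (3.1).

*A test function.* Put
$$\phi(x)=E\big(J(x+U_2+\dots+U_b)\mid\mu\big).$$
This function is odd, and its norm is at most $b^2$ when $\|x\|\le b$. By conditional independence and (2.3),

$$E\langle JS,S-\hat S\rangle=bE\langle\phi(U_1),U_1-\hat U_1\rangle,\qquad\Big\|\sum_t\phi(U_t)\Big\|_2\le CL.\tag{3.4}$$

We can estimate $\phi$ from $\mathscr R_s$. Form $N$ sums $S_r$, each of $b-1$ of the recorded values $QU$, using disjoint sets of records. Put $\hat\phi(x)=N^{-1}\sum_rJ(Qx+S_r)$. By (2.2) and the choice of $\varepsilon$,

$$\|\hat\phi(U_t)-\phi(U_t)\|_2\le Cb^{-2}.\tag{3.5}$$

*A stationary chain.* The use of stationary chains to study a norm goes back to Ball [2]. Let $(\eta_{ij})$ be a Hadamard matrix of order $b$. Put
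$$\omega^0=(\mathscr R_s,U_1,\dots,U_b,X_1,\dots,X_b),$$
where the $X_i$ belong to the first block. For $1\le j\le b$ define the countably valued statistic

$$\Gamma_j(\omega)=\big(\mathscr R_s,\ (QU_l)_{l\ne j},\ (Q(\eta_{ij}X_i-U_j))_{i\le b}\big).$$

Given $\omega^{j-1}$, draw $\omega^j$ from the law of $\omega^0$ conditioned on $\Gamma_j$ having the value $\Gamma_j(\omega^{j-1})$. Each $\omega^j$ has the law of $\omega^0$. Superscripts will indicate the components of $\omega^j$. Put

$$h_j=U_j^{j-1}-U_j^j,\qquad\Delta_i=\sum_j\eta_{ij}h_j,\qquad\Phi_i=\sum_j\eta_{ij}\phi(U_j^0).$$

The records $\mathscr R_s$ never change, and $QU_j$ changes only at step $j$. Thus $\hat\phi(U_j^0)=\hat\phi(U_j^{j-1})$, and so

$$E\langle\hat\phi(U_j^0),h_j\rangle=E\langle\hat\phi(U_j),U_j-E(U_j\mid\Gamma_j)\rangle.$$

The law of $\omega^0$ is invariant under permutations of the $U_j$ and sign changes of the $X_i$. Hence the right side equals $E\langle\hat\phi(U_1),U_1-E(U_1\mid\mathscr G)\rangle$, where $\mathscr G$ is generated by $\mathscr R_s$, $QR_1$ and $QU_2,\dots,QU_b$. We conclude from (3.2), (3.4), (3.5) and the orthogonality of the columns of $(\eta_{ij})$ that

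$$E\langle JS,S-\hat S\rangle\le C+\sum_jE\langle\phi(U_j^0),h_j\rangle=C+\frac1b\sum_iE\langle\Phi_i,\Delta_i\rangle.\tag{3.6}$$

Step $j$ preserves $\Gamma_j$, so $X_i^{j-1}-X_i^j$ is within $2\varepsilon$ of $\eta_{ij}h_j$. Also $h_j$ is within $4\varepsilon$ of $U_j^0-U_j^b$. Summing over $j$ gives

$$\|\Delta_i\|\le\|X_i^0\|+\|X_i^b\|+1,\qquad\|\Delta_i\|_2\le2L+1\le3L.\tag{3.7}$$

Call $i$ *bad* if $\|X_i^0\|>1$ or $\|X_i^b\|>1$. By (3.4), symmetry and (3.7), the other indices contribute at most $CL$ to (3.6). The probability of more than $4\delta b$ bad indices is at most $2e^{-\delta b/3}$, and always $|\langle\Phi_i,\Delta_i\rangle|\le2b^5$. When there are at most $4\delta b$ bad indices, Hölder's inequality bounds their contribution by

$$(4\delta)^{1/4}\Big(\frac1b\sum_i\|\Phi_i\|^4\Big)^{1/4}\Big(\frac1b\sum_i\|\Delta_i\|^2\Big)^{1/2}.\tag{3.8}$$

Given $\mu$ and the pairs $\{U_j^0,-U_j^0\}$, each $\Phi_i$ is a sum of the same vectors with independent random signs. Jensen's inequality, (2.4) and (3.4) therefore give $E(b^{-1}\sum\|\Phi_i\|^4)^{1/2}\le CL^2$. By Schwarz's inequality and (3.7), the expectation of (3.8) is at most $C\delta^{1/4}L^2$. This proves (3.3). ∎

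**PROPOSITION 3.2.** *Let $b\ge16$ be a power of 4. There are Borel maps $T(y;\mathscr Z)$ and $U(y;\mathscr Z)$ of $y\in B^b$ and $\mathscr Z\in B^{b^{\kappa+1}}$, with $T$ translation invariant in $y$, that have the following property. Let $F$ be symmetric with $F(\|x\|>1)\le\delta$. Let $\mathscr Z$ and $\mathbf X_1,\dots,\mathbf X_b\in B^b$ be independent samples from $F$. Then*

$$P\big(T(\mathbf X_1;\mathscr Z)\ne U(\mathbf X_1;\mathscr Z)\big)\le e^{-b^{1/2}/18},\qquad\Big\|\sum_{t=1}^mU(\mathbf X_t;\mathscr Z)\Big\|_2\le C\quad(m\le b).$$

**PROOF.** Put $b_j=2^jb^{1/2}$. Let $T^{(0)}=\operatorname{med}(y_1,\dots,y_{b_0})$. Let $U^{(0)}$ equal $T^{(0)}$ if $\|T^{(0)}\|\le3$, and zero otherwise. Define

$$U^{(j+1)}=U^{(j)}-\psi_{b_j}\big((y_{b_j+i}-U^{(j)})_{i\le b_j},\ \mathscr A_j\big),$$

and define $T^{(j+1)}$ from $T^{(j)}$ by the same formula. Here $\mathscr A_j$ consists of $b_j^\kappa$ blocks, each made from $2b_j$ unused members of $\mathscr Z$ by applying $U^{(j)}$ to the first half and keeping the second half. Stop when $b_j=b$, and call the results $T$ and $U$. At most $b^{\kappa+1}$ members of $\mathscr Z$ are used. The first assertion follows from (2.5).

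Given $\mathscr A_0,\dots,\mathscr A_{j-1}$, the variables $U^{(j)}(\mathbf X_t)$ are independent, symmetric and bounded by $b_j$. Let $L_j$ be the $L_2$ norm of the sum of $b_j$ of them. Proposition 3.1, applied conditionally, gives $L_{j+1}^2\le4(L_j^2/16+C)$. Since $L_0^2\le9b$ and there are $\frac12\log_2b$ steps, the final $L_j$ is bounded by a constant. Shorter sums have no larger norm, by conditional symmetry. ∎

## 4. Preliminary estimators

Let $k$ be a power of 4, and let $a_1,\dots,a_k,w$ be independent and uniform on $\{-1,1\}^k$. On the line the next result is a weak form of Kashin's theorem [17]. Its repeated use of fresh measurements resembles the scheme of Gross [11].

**PROPOSITION 4.1.** *There is a $B^k$-valued Borel function $\hat v$ of the $a_i$ and the measurements*
$$D_i=k^{-1/2}a_i\cdot v-v_i',\qquad1\le i\le k,$$
*such that $E\gamma(v-\hat v)\le Ck^{1/2}$ for all fixed $v,v'\in B^k$ with $\sum\|v_j\|^2+\sum\|v_i'\|^2<k$.*

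**PROOF.** Choose disjoint sets $I_s\subset\{1,\dots,k\}$ of size $4^s$, for $0\le s<\log_4k$. The set of $x\in B^k$ such that

$$\sum_j\|x_j\|^2<k,\qquad\sum_{i\in I_s}\|k^{-1/2}a_i\cdot x-D_i\|^2<k$$

is open and contains $v$. Put $\hat v_0=0$. Let $\hat v_{s+1}$ be the first point of a fixed dense sequence that lies in this set and comes within 1 of minimizing $\gamma(x-\hat v_s)$ over it.

Put $e=v-\hat v_s$, $u=v-\hat v_{s+1}$ and $m=4^s$. If $e=0$ then $\gamma(u)\le1$. Otherwise apply Proposition 2.1 to $S=g\cdot e$ and $\tilde S=g\cdot(e-u)$, with expectations over $g$ only. We obtain

$$\gamma(u)\le\gamma(e)/16+C_0\Big(\sum_j\langle\phi_j,u_j\rangle+2\Big),$$

where $\phi_j=E(g_jJS)/\gamma(e)$. By (2.3), $\gamma(\phi)\le C$. Moreover $\phi$ is independent of the $a_i$ with $i\in I_s$. Now

$$\sum_j\langle\phi_j,u_j\rangle=\frac1m\sum_{i\in I_s}\langle a_i\cdot\phi,a_i\cdot u\rangle-\sum_j\langle\chi_j,u_j\rangle,\qquad\chi_j=\frac1m\sum_{i\in I_s}\sum_{l\ne j}a_{ij}a_{il}\phi_l.$$

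For fixed $j$ the products $a_{ij}a_{il}$ occurring here are independent signs. So (2.4) gives $E\|\chi_j\|^2\le C/m$ and $E\|a_i\cdot\phi\|^2\le C$. The constraints give
$$\sum_j\|u_j\|^2\le4k,\qquad\sum_{i\in I_s}\|a_i\cdot u\|^2\le4k^2.$$
It follows from Schwarz's inequality that

$$E\gamma(v-\hat v_{s+1})\le\tfrac1{16}E\gamma(v-\hat v_s)+Ck2^{-s}.$$

Since $\gamma(v)\le k$, induction gives $E\gamma(v-\hat v_s)\le Ck2^{-s}$. Take $s=\log_4k$. ∎

**LEMMA 4.1.** *There is an absolute constant $c>0$ such that, with probability tending to one as $k\to\infty$, there is a $z\in R^k$ with the following two properties. First, $w\cdot z\ge ck$. Second, all the numbers $z_j$ and $k^{-1/2}a_i\cdot z$ are multiples of $k^{-3/2}$ lying in $[-1,1]$.*

**PROOF.** Condition on the $a_i$. Let $u_1,\dots,u_{2k}$ be the coordinate vectors together with the unit vectors $k^{-1/2}a_i$, and let $\beta>0$. Suppose that $w\cdot x<\beta k$ whenever $\max|u_i\cdot x|\le1$. By duality, $w/(\beta k)$ then lies in the convex hull of the $\pm u_i$.

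We use Maurey's sampling argument. Draw $r=\lceil4\beta^2k\rceil$ vertices independently according to the convex weights. The variance of their average is at most $1/r$. Hence $w$ lies within Euclidean distance $k^{1/2}/2$ of one of at most $\binom{4k+r}{r}$ points, which do not depend on $w$. To be that close to a given point, $w$ must agree with it in sign in at least $3k/4$ coordinates. This has probability at most $e^{-k/8}$. For a small fixed $\beta$, the total probability tends to zero.

Outside this event choose $x$ with $\max|u_i\cdot x|\le1$ and $w\cdot x\ge\beta k$. Round the coordinates of $x/2$ to multiples of $1/k$ to obtain $z$. The rounding error has length at most $\frac12k^{-1/2}$, so $z$ serves with $c=\beta/3$ for large $k$. ∎

**PROOF OF THEOREM 1.2.** Suppose first that $P(\|X\|>1)\le\delta/2$ and that $n$ exceeds a large constant. Group the observations into pairs. From a pair $Y,Y'$ we can form any one of

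$$\tfrac12(Y+Y'),\qquad\tfrac12(Y-Y'),\qquad-\tfrac12(Y+Y').\tag{4.1}$$

These have the form $\zeta\theta+X^+$ with $\zeta=1,0,-1$ respectively. In all three cases $X^+$ has the same symmetric law, and $P(\|X^+\|>1)\le\delta$.

Let $b$ and then $k$ be the largest powers of 4 such that $b^{\kappa+1}\le n/4$ and $6kb^2\le n/4$. Use $b^{\kappa+1}$ pairs, with $\zeta=0$, to form the sample $\mathscr Z$ of Proposition 3.2.

A multiple $t$ of $k^{-3/2}$ in $[-1,1]$ can be written as $\sum_d\zeta_d2^{1-d}$, where $\zeta_d\in\{0,\pm1\}$ and $1\le d\le1+\frac32\log_2k$. For each $d$ take $\lceil b/d^2\rceil$ unused groups of $b$ pairs, and form (4.1) with $\zeta=\zeta_d$. Apply $T(\cdot\,;\mathscr Z)$ to each group, and let $\bar T_d$ be the average of the results. Then

$$\sum_d2^{1-d}\bar T_d=t\theta+V.\tag{4.2}$$

This uses at most $3b^2$ pairs. Since $T$ is translation invariant, $V$ is a fixed function of $\mathscr Z$ and the variables $X^+$. By Proposition 3.2, if $T$ is replaced by $U$ in this function, the result has $L_2$ norm at most $\sum_d2^{1-d}Cd^2/b\le C/b$.

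Now draw the $a_i$ and $w$, and choose $z$ as in Lemma 4.1. If there is no such $z$, use the estimate $Y_1$, and put $z=0$ in what follows. Apply (4.2) $2k$ times, with separate pairs, to obtain

$$W_j=z_j\theta+V_j,\qquad W_i'=k^{-1/2}(a_i\cdot z)\theta+V_i'.$$

The conditional law of $(V,V')$ given $(a_1,\dots,a_k,w)$ does not depend on the latter. Therefore $(V,V')$, $(a_i)$ and $w$ are independent. Also, for a suitable $\sigma=C/b$,

$$P\Big(\sum\|V_j\|^2+\sum\|V_i'\|^2\ge\sigma^2k\Big)\le.01+ne^{-b^{1/2}/18}.\tag{4.3}$$

The quantities
$$k^{-1/2}a_i\cdot W-W_i'=k^{-1/2}a_i\cdot V-V_i'$$
are observable. Apply Proposition 4.1 to them, in units of $\sigma$, and call the result $\hat V$. Our estimate is

$$\frac{w\cdot(W-\hat V)}{w\cdot z}=\theta+\frac{w\cdot(V-\hat V)}{w\cdot z}.\tag{4.4}$$

It is translation invariant, and $w$ is independent of $V-\hat V$. Off the event in (4.3), the conditional expectation of $\|w\cdot(V-\hat V)\|$ given $(V,V')$ is at most $C\sigma k^{1/2}$, by (2.4) and Proposition 4.1. Since $kb^2\ge cn$, the error in (4.4) is at most $Cn^{-1/2}$ with probability at least $.95$.

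To remove the randomization, compute the estimate for each of the finitely many values of $(a_1,\dots,a_k,w)$ and take the median. By Markov's inequality, more than half of these estimates are within $Cn^{-1/2}$ of $\theta$ with probability at least $.9$. The median is then within $3Cn^{-1/2}$.

Suppose now only that $P(\|X\|\le1)\ge\frac23$. Replace the observations by medians of groups of a fixed size, and measure in units of 3. The new errors are symmetric, and by (2.5) they satisfy our initial assumption if the group size is large enough. Finally, split the sample into $\lceil18\log(1/\alpha)\rceil$ equal parts, estimate $\theta$ from each, and take the median. The theorem follows from (2.5). ∎

**COROLLARY 4.1.** *For a finite-dimensional subspace $E$ of $B$, Theorem 1.2 holds with $\operatorname{dist}(\cdot,E)$ in place of the norm, and with $C$ independent of $E$.*

**PROOF.** Apply the theorem in $B/E$ to the images of the $Y_i-Y_1$. Lift the result to $B$ by a continuous linear section and add $Y_1$. The constants of Section 2 are common to all quotients. ∎

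## 5. Properties of the Fisher information

Write $\|\cdot\|_F$ for the norm of $L_2(F)$, and put $\hat F(\xi)=E\cos\xi(X)$. There is a ball about the origin of $B^*$ on which $\hat F\ge\frac12$.

Let $H=\{h:\mathscr I(h)<\infty\}$. For $h\in H$ the Riesz theorem gives an odd function $\rho_h$, depending linearly on $h$, such that $\|\rho_h\|_F^2=\mathscr I(h)$ and

$$E\psi'(X)h=E\psi(X)\rho_h(X)\tag{5.1}$$

for the functions $\psi$ in (1.1). The identity also holds for cosines, since both sides then vanish. Taking $\psi=\sin\xi$ with $\xi$ small shows that $\|h\|^2$ is at most a multiple of $\mathscr I(h)$. As $\mathscr I$ is lower semicontinuous, $H$ is a separable Hilbert space with norm $\mathscr I^{1/2}$, continuously embedded in $B$.

Fix a dense sequence $\lambda_1,\lambda_2,\dots$ in the unit ball of $B^*$. Let $\Xi$ be its rational span, and let $\mathscr T$ be the real span of the functions $\sin\xi(x)$, $\xi\in\Xi$. Let $h_j\in H$ represent the restriction of $\lambda_j$ to $H$, and put $\rho_j=\rho_{h_j}$. Then
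$$\|\rho_j\|_F^2=\lambda_j(h_j)=\sup\{\lambda_j(h)^2:\mathscr I(h)\le1\}.$$

**PROPOSITION 5.1.** $\ \inf\{\|\psi\|_F:\psi\in\mathscr T,\ E\psi'(X)=\lambda_j\}=\|\rho_j\|_F$.

**PROOF.** Let $p(\lambda)$ be the infimum with $\lambda$ in place of $\lambda_j$. The functions $\sin(\xi/M)$, for large integers $M$, show that $p$ is a finite seminorm on the real span of $\Xi$. By the Hahn–Banach theorem there is a linear functional $h$ on this span with $|h|\le p$ and $h(\lambda_j)=p(\lambda_j)$.

For $\xi\in\Xi$ we have $|h(\xi)\hat F(\xi)|\le\|\sin\xi\|_F\le1$. Thus $h$ is bounded on $\Xi$ near the origin, and so it is given by an element of $B^{**}=B$. It satisfies $|E\psi'(X)h|\le\|\psi\|_F$ on $\mathscr T$, and by bounded convergence on all the functions in (1.1). Hence $\mathscr I(h)\le1$ and $p(\lambda_j)\le\|\rho_j\|_F$. The reverse inequality follows from (5.1). ∎

Let $u_1,u_2,\dots$ be an orthonormal basis of $H$, possibly finite or empty. Put $G_d=\sum_{i\le d}g_iu_i$.

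**PROPOSITION 5.2.** *If $T_n$ is translation invariant, $p$ is a continuous seminorm on $B$, and $t>0$, then for each $d$*

$$\limsup_nP\big(p(n^{1/2}(T_n-\theta))\le t\big)\le P(p(G_d)\le t).\tag{5.2}$$

**PROOF.** Fix $h\ne0$ in $H$, and let a subscript $s$ on a measure denote translation by $sh$. Comparing Fourier transforms by means of (5.1), we find that
$$F_s-F=\int_0^s(\rho_hF)_r\,dr.$$
In particular $F_s$ is continuous in total variation.

Write points of $B$ as $xh+y$, with $y$ in a closed complement of the line through $h$. Let $\nu$ be the marginal law of $y$. The measures $s^{-1}\int_0^sF_r\,dr$ are absolutely continuous with respect to $dx\,\nu(dy)$ and converge to $F$ in total variation. So $F$ has a density $f(x,y)$. The displayed identity shows that, for almost every $y$, this density is absolutely continuous in $x$ with derivative $-\rho_hf$. Therefore $f^{1/2}$ has the $x$-derivative $-\frac12\rho_hf^{1/2}$ in $L_2(dx\,d\nu)$, and the family $F_s$ is differentiable in quadratic mean with score $\rho_h$.

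It follows that the model with $\theta$ in the span of $u_1,\dots,u_d$ is locally asymptotically normal with identity information matrix. The law of $T_n-\theta$ does not depend on $\theta$. The local asymptotic minimax theorem ([14]; [29], Theorem 8.11) bounds its limiting risk below by the Gaussian risk, for every bowl-shaped loss on finitely many linear functionals. This gives (5.2) when $p$ is a maximum of finitely many absolute values of continuous linear functionals. A general $p$ is an increasing limit of these. ∎

Fix finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with dense union. Put

$$d_r(x)=\operatorname{dist}(x,E_r),\qquad\tau_r=E\min\{1,d_r(\tfrac12(X_1-X_2))\}.$$

Then $\tau_r\downarrow0$. We use the following criterion ([18], Chapter 2): a sequence $Z_n$ in $B$ is tight if it is bounded in probability and $\lim_r\limsup_nP(d_r(Z_n)>\varepsilon)=0$ for each $\varepsilon>0$.

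**THEOREM 5.1.** *For every symmetric $F$ there is a $B$-valued variable $G$ with law $N(0,\mathscr I^{-1})$, and (5.2) holds with $G$ in place of $G_d$. Moreover, for a constant $C_1$ depending only on $B$,*

$$E\min\{1,d_r(G)\}\le C_1\tau_r,\qquad r\ge1.\tag{5.3}$$

**PROOF.** If a seminorm of a centered Gaussian variable is at most $t$ with probability at least $\frac34$, then its mean is at most an absolute multiple of $t$ ([18], Chapter 3). So Theorem 1.2, after a change of scale, and Proposition 5.2 show that $\sup_dE\|G_d\|<\infty$.

Suppose that $3\tau_r<s<1$. By symmetry and Markov's inequality, $d_r(\frac12(X_1+X_2))\le s$ with probability at least $\frac23$. Apply Corollary 4.1 to the averages of pairs of observations, in units of $s$. Proposition 5.2 then gives $Ed_r(G_d)\le Cs$ for all $d$.

Hence the $G_d$ are tight. Their characteristic functionals converge to that of $N(0,\mathscr I^{-1})$, so this law exists. The remaining assertions follow on letting $d\to\infty$, the bound (5.3) being trivial when $\tau_r\ge\frac13$. ∎

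## 6. Adaptive estimators

List $\Xi$ as $\xi_1,\xi_2,\dots$, with repetitions if necessary, so that $\|\xi_l\|\le l$. Identify $x\in B$ with the sequence $(\lambda_j(x))$. For a sequence $y$ with at least $m$ terms put

$$|y|_m=\max_{j\le m}|y_j|,\qquad d_{r,m}(y)=\min_{e\in E_r}|y-e|_m.$$

In this section $k=\lfloor\log n\rfloor$. Call the first $\lfloor n^{3/4}\rfloor$ observations the training sample, and the other $n_1$ the main sample. Apply Theorem 1.2 to the training sample, in units of $\log n$ and with $\alpha=1/n$. For every symmetric $F$ the resulting estimate satisfies

$$\|\bar\theta-\theta\|=O_p(n^{-1/3}).\tag{6.1}$$

Let $P_0$ and $P_1$ denote averages over the residuals $Y_i-\bar\theta$ of the training and main samples respectively.

For $j\le k$ let $\hat\psi_j$ minimize $P_0\psi^2$ among the functions $\psi=\sum_{l\le k}a_l\sin\xi_l$ that satisfy
$$\sum|a_l|\le k,\qquad P_0\psi'=\lambda_j,$$
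provided that there are any. Break ties by taking the coefficient vector of least Euclidean length. Put

$$\hat\lambda_j=\lambda_j(\bar\theta)+P_1\hat\psi_j,\qquad V_j=n^{1/2}(\hat\lambda_j-\lambda_j(\theta)).$$

Given the training sample, let $\hat G$ be centered Gaussian with covariances $P_0(\hat\psi_i\hat\psi_j)$. Let $\hat g_{r,m}$ be the conditional mean of $\min\{1,d_{r,m}(\hat G)\}$. It is a function of the training sample.

**PROPOSITION 6.1.** (i) *For fixed $m$ and $r$, the functions $\hat\psi_1,\dots,\hat\psi_m$ exist with probability tending to one, $(V_j)_{j\le m}$ converges in law to $(\lambda_j(G))_{j\le m}$, and $\hat g_{r,m}\to E\min\{1,d_{r,m}(G)\}$ in probability.*

(ii) *Let $\hat m\le k$ be a function of the training sample such that $\hat\psi_1,\dots,\hat\psi_{\hat m}$ exist. For fixed $r$, the conditional mean of $\min\{1,d_{r,\hat m}(V)\}$ given the training sample is $\hat g_{r,\hat m}+o_p(1)$.*

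**PROOF.** By (6.1) and Chebyshev's inequality, the $P_0$ and $P_1$ averages of $\cos\xi_l$ and of $\sin\xi_l\sin\xi_{l'}$ differ from their $F$-means by $O_p(k^2n^{-1/3})$, uniformly in $l,l'\le k$. Expand $\hat\psi_j(X_i)$ about $Y_i-\bar\theta$. Use the constraint $P_0\hat\psi_j'=\lambda_j$ and the bound $\|\hat\psi_j''\|\le k^3$. The result is

$$V_j=n_1^{-1/2}\sum_{\rm main}\hat\psi_j(X_i)+O_p(k^4n^{-1/6}),\tag{6.2}$$

uniformly in $j$.

Given the training sample, the summands in (6.2) form independent centered vectors, with at most $k$ coordinates, each bounded by $k$. By Lindeberg's method, replacing the normalized sum by a Gaussian vector with the same covariance changes the mean of a 1-Lipschitz function by at most $n^{-1/6}$ times a fixed power of $k$. That covariance differs entrywise from the covariance of $\hat G$ by $O_p(k^4n^{-1/3})$. This proves (ii).

Now fix $j$ and $\varepsilon>0$. By Proposition 5.1 there is a $\psi\in\mathscr T$ with $E\psi'(X)=\lambda_j$ and $\|\psi\|_F<\|\rho_j\|_F+\varepsilon$. The difference $P_0\psi'-\lambda_j$ is a combination, with coefficients $o_p(1)$, of the finitely many frequencies $\xi$ of $\psi$. It can be cancelled by adding to $\psi$ multiples of the functions $\sin(\xi/M)$, with coefficients $o_p(1)$ and a fixed large $M$. So $\hat\psi_j$ exists with probability tending to one, and $\|\hat\psi_j\|_F\le\|\rho_j\|_F+o_p(1)$. On the other hand, by (5.1),

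$$\int\hat\psi_j\rho_j\,dF=\int\hat\psi_j'(x)h_j\,F(dx)\to\lambda_j(h_j)=\|\rho_j\|_F^2$$

in probability. Hence $\|\hat\psi_j-\rho_j\|_F\to0$ in probability. Since $\int\rho_i\rho_j\,dF=E\lambda_i(G)\lambda_j(G)$, assertion (i) follows from (6.2). ∎

The convergence in (i) can be slow, so we let the data decide how many functionals to use. Let $\hat\tau_r$ be the empirical version of $\tau_r$, computed from disjoint pairs in the training sample. Let $\hat m$ be the largest $m\le k$ such that $\hat\psi_1,\dots,\hat\psi_m$ exist and

$$\hat g_{r,m}\le C_1\hat\tau_r+1/r\qquad\text{for }1\le r\le m.\tag{6.3}$$

Let $\hat r$ be the largest $r\le\hat m$ such that $\|e\|\le2|e|_{\hat m}$ for all $e\in E_r$. By Proposition 6.1 and (5.3), each fixed $m$ qualifies with probability tending to one. Also $|\cdot|_m$ increases to the norm uniformly on the unit sphere of each $E_r$. Thus $\hat m$ and $\hat r$ tend to infinity in probability.

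Put $\hat s=3\hat\tau_{\hat r}+1/k$. Since $\max_{r\le k}|\hat\tau_r-\tau_r|=o_p(1/k)$, we have $\hat s\to0$ in probability and $P(3\tau_{\hat r}<\hat s<1)\to1$. Apply Corollary 4.1 to the averages of pairs in the main sample, with $E=E_{\hat r}$, in units of $\hat s$, and with $\alpha=\min(\hat s,\frac12)$. The resulting estimate $\tilde\theta$ satisfies

$$n^{1/2}d_{\hat r}(\tilde\theta-\theta)\to0\quad\text{in probability}.\tag{6.4}$$

Finally put $\theta_n^*=\tilde\theta+e$, where $e$ is the first point of a fixed dense sequence in $E_{\hat r}$ that comes within $1/n$ of minimizing $|\hat\lambda-\tilde\theta-e|_{\hat m}$. If any part of the construction is undefined, put $\theta_n^*=Y_1$.

**THEOREM 6.1.** *For every symmetric $F$ and every $\theta$, $\mathscr L(n^{1/2}(\theta_n^*-\theta))\to N(0,\mathscr I^{-1})$.*

**PROOF.** Put $Z=n^{1/2}(\theta_n^*-\theta)$. By (6.4), $Z$ lies in a coset $Z_0+E_{\hat r}$ with $\|Z_0\|=o_p(1)$. It minimizes $|V-Z|_{\hat m}$ over this coset to within $n^{-1/2}$.

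Fix $r$ and put $\Delta_r=d_{r,\hat m}(V)$. By Proposition 6.1 (ii) and (6.3),

$$\limsup_nE\min\{1,\Delta_r\}\le C_1\tau_r+1/r,\tag{6.5}$$

and the right side tends to zero as $r\to\infty$.

Choose $e\in E_r$ with $|V-e|_{\hat m}=\Delta_r$. When $r\le\hat r$, the point $Z_0+e$ belongs to the coset, and so

$$|V-Z|_{\hat m}\le\Delta_r+o_p(1).\tag{6.6}$$

The vector $Z-Z_0-e$ then lies in $E_{\hat r}$ and satisfies $|Z-Z_0-e|_{\hat m}\le2\Delta_r+o_p(1)$. By the definition of $\hat r$,

$$d_r(Z)\le4\Delta_r+o_p(1).\tag{6.7}$$

From (6.5) and (6.6) we see that $\lambda_j(Z)-V_j\to0$ in probability for each $j$. So the joint laws of the $\lambda_j(Z)$ converge to those of the $\lambda_j(G)$. For each $r$ there is an $m$ such that $\|x\|\le2|x|_m+3d_r(x)$ on $B$. Together with (6.5) and (6.7), this verifies the tightness criterion. Since the $\lambda_j$ generate the Borel sets of $B$, the limit law is that of $G$. ∎

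**PROOF OF THEOREM 1.1.** In view of Theorems 5.1 and 6.1, only invariance remains to be arranged. Let $\nu$ be the first index with $Y_\nu\ne Y_1$, and put $s=\|Y_\nu-Y_1\|$. If $\nu<n$, define

$$\hat\theta_n=Y_1+s\,\theta^*_{n-\nu}\Big(\frac{Y_{\nu+1}-Y_1}s,\dots,\frac{Y_n-Y_1}s\Big).$$

Otherwise put $\hat\theta_n=Y_1$. This estimator is translation and scale invariant.

If $F$ is degenerate, then $\hat\theta_n=\theta$ and $H=\{0\}$, so (1.2) holds. If not, $\nu$ is finite almost surely. Given $\nu$ and $Y_1,\dots,Y_\nu$, the arguments of $\theta^*_{n-\nu}$ are a sample from $(\theta-Y_1)/s+X/s$. For this sample the limit in Theorem 6.1 is $\mathscr L(G/s)$. Thus (1.2) holds conditionally, and it follows unconditionally by bounded convergence. ∎

## REFERENCES

[1] ASPLUND, E. (1967). Averaged norms. *Israel J. Math.* **5** 227–233.

[2] BALL, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* **2** 137–172.

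[3] BERAN, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

[4] BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

[5] CHAKRABORTY, A. and CHAUDHURI, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *Ann. Statist.* **42** 1203–1231.

[6] COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[7] DAY, M. M. (1941). Some more uniformly convex spaces. *Bull. Amer. Math. Soc.* **47** 504–507.

[8] ENFLO, P. (1972). Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.* **13** 281–288.

[9] FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

[10] FEUERVERGER, A. and McDUNNOUGH, P. (1981). On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. Ser. B* **43** 20–27.

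[11] GROSS, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* **57** 1548–1566.

[12] GUPTA, S., LEE, J. C. H. and PRICE, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

[13] GUPTA, S., LEE, J. C. H. and PRICE, E. (2023). High-dimensional location estimation via norm concentration for subgamma vectors. arXiv:2302.02497.

[14] HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 175–194.

[15] HOFFMANN-JØRGENSEN, J. and PISIER, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.* **4** 587–599.

[16] HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[17] KASHIN, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41** 334–351.

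[18] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer.

[19] LUSCHGY, H. (1998). Minimaxity and equivariance in infinite dimension. *Teor. Veroyatnost. i Primenen.* **43** 540–560.

[20] MINSKER, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* **21** 2308–2335.

[21] MONTANARI, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.* **19** 385–403.

[22] NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[23] NEWEY, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

[24] PISIER, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20** 326–350.

[25] PISIER, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.* **115** 375–392.

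[26] PORT, S. C. and STONE, C. J. (1974). Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.* **2** 225–247.

[27] STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 187–196.

[28] STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

[29] VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[30] WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
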